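# The Price of Random Partitioning for Low Fan-out Publish/Subscribe Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer algorithms for topic-connected overlays split the nodes at random into $p$ parts, build an overlay in each part, and join the parts through a few selected nodes. We determine the worst-case degree of this approach up to factors polylogarithmic in the number of nodes $|V|$ and the number of topics $|T|$.

Fix $p\ge2$ and $\Delta\ge3$, and consider workloads whose optimal overlay has maximum degree at most $\Delta$. Let $\beta=1-\log_{\Delta-1}\frac{p}{p-1}$. If each part must be topic-connected on its own, the worst-case expected degree is $|T|^{\beta}$. We give an algorithm that shares at most $2|T|$ nodes among the parts and reduces this to $|T|^{\beta/(1+\beta)}$, an exponent that is always below $1/2$. The exponent is optimal: for $|V|\ge|T|^3$, no algorithm improves it, even if a third of all nodes may have links between parts. For $\Delta\ge10^4$, replacing the random partition by the best balanced clustering lowers it by at most $\Delta^{-1/4}$.

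## I. Introduction

A topic-based publish/subscribe (pub/sub) system delivers each message to the nodes that subscribe to its topic. In a distributed deployment, messages travel over an overlay network. The overlay is a *topic-connected overlay* (TCO) if the subscribers of every topic induce a connected subgraph [2], so that no node relays unwanted traffic. Links are costly to maintain, which leads to the MinMax-TCO problem of finding a TCO with the smallest maximum degree. Onus and Richa [3] gave a greedy algorithm with a logarithmic approximation ratio. It works on the entire workload at once.

Chen, Vitenberg and Jacobsen [1] proposed to divide the work. Their DCBR-M algorithm sets aside the *bulk* nodes, which have the largest subscriptions. It partitions the other nodes at random and runs the greedy algorithm in each part. It then joins the parts using only the bulk nodes and a set of representatives. In their experiments, the degree stays close to that of the greedy algorithm.

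The worst-case behavior of this design has remained unclear. Lemma 8 of [1] shows that one unlucky partition can raise the degree from $3$ to $|T|$, but it does not address a typical partition. The upper bound in Lemma 15 of [1] contains the bulk threshold, which can be of order $|T|$. It also contains the optimum of the sub-instance on the bulk and representative nodes, which is not bounded there in terms of the original optimum. We therefore ask:

> *If a workload admits an overlay of degree $\Delta$, what degree can be guaranteed after a random partition into $p$ parts, when the nodes that join the parts are chosen as well as possible?*

We answer this question for every fixed $\Delta\ge3$ and $p\ge2$, up to factors polylogarithmic in $|V||T|$. The answer involves two exponents, with sample values in Table I:

$$\beta=1-\log_{\Delta-1}\frac{p}{p-1},\qquad\qquad \gamma=\frac{\beta}{1+\beta}.\tag{1}$$

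First, making each part topic-connected on its own costs expected degree $|T|^\beta$ in the worst case (Theorem 1). The rule recommended in [1] for choosing bulk nodes does not lower this exponent.

Second, a different choice does lower it. Our DCS-M algorithm selects at most $2|T|$ nodes in time $O(|V||T|\log|T|)$, adds them to every part, and returns the union of the greedy overlays. Its expected maximum degree is $O(|T|^\gamma\log^4(|V||T|))$ (Theorem 2). The algorithm does not need to know $\Delta$, and the analysis assumes nothing about subscription sizes or topic popularity.

Third, $\gamma$ cannot be improved when $|V|\ge|T|^3$, as long as at most a third of the nodes have links between parts (Theorem 3). This holds even for algorithms with unlimited time and full knowledge, and even for the average degree.

Finally, we consider clustering the nodes by interest, an alternative that [1] rejects mainly because of its cost. For $\Delta\ge10^4$ and under the same conditions, the best balanced clustering still has exponent at least $\gamma-\Delta^{-1/4}$ (Theorem 4).

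**TABLE I.** The exponents $\beta$ / $\gamma$

| | $p=2$ | $p=3$ | $p=10$ | $p\to\infty$ |
|---|---|---|---|---|
| $\Delta=3$ | 0 / 0 | 0.42 / 0.29 | 0.85 / 0.46 | 1 / 0.5 |
| $\Delta=4$ | 0.37 / 0.27 | 0.63 / 0.39 | 0.90 / 0.47 | 1 / 0.5 |
| $\Delta=8$ | 0.64 / 0.39 | 0.79 / 0.44 | 0.95 / 0.49 | 1 / 0.5 |

Informally, a node with $k$ topics can compensate for its lost neighbors in two ways. It can follow its topics through the optimal overlay until they reach its own part. This is a branching process, and it costs about $k^\beta$ links. Alternatively, it can link to random nodes with about $k$ topics each, which costs about $|T|/k$ links. The two costs meet at $|T|^\gamma$. The main difficulty is to combine these methods without overloading the nodes that receive the links.

## II. Related Work

Chockler *et al.* [2] introduced topic-connectivity and studied the number of edges. Onus and Richa [3] studied the maximum degree. Later work addressed hardness of approximation [5] and partial overlays under a degree budget [6]. These results concern algorithms that may use any link. Divide-and-conquer was developed for the average degree in [4] and for the maximum degree in [1], which is the work closest to ours. We are not aware of an earlier guarantee sublinear in $|T|$ for the maximum degree under random partitioning, or of a lower bound covering every choice of representatives.

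A TCO is also known as a *hypergraph support*. Raman and Singh [8] construct supports on a prescribed subset of the vertices of a host graph, under structural conditions such as bounded genus. Our host graph is restricted only in degree, and our subset is random. Random partitioning yields constant-factor guarantees for distributed submodular maximization [9]. Theorem 3 shows a polynomial loss for overlay design, although the greedy overlay algorithms also rest on submodularity.

Several of our tools are borrowed. Skipping the absent nodes of a fixed tour is the basic idea of *a priori* routing [10]. Our moment estimate follows the tree-graph method of percolation theory [11]. Connecting a set by random links is classical [12] and is used for pub/sub in SpiderCast [7]. The pruning argument in Theorem 4 is of the kind used for faulty expanders [16]. The tree instance in Theorem 1 generalizes Lemma 8 of [1].

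## III. Background

An instance consists of a node set $V$, a topic set $T$ and an interest function $Int$. We write $V_t$ for the subscribers of topic $t$ and $T_v$ for the topics of node $v$. Assume $|V|,|T|\ge2$, and put $n=|V|$ and $\Lambda=\ln(n|T|)$.

For $W\subseteq V$, a TCO on $W$ is a graph on $W$ in which every nonempty set $V_t\cap W$ induces a connected subgraph. Let $D_{OPT}(W)$ be the least maximum degree of such a graph. Using one path per topic gives

$$D_{OPT}(W)\le2|T|.\tag{2}$$

We use the greedy algorithm GM-M as a black box.

**Lemma 1** (GM-M [3], [1])**.** *On a node set $W$, GM-M returns a TCO of maximum degree $O(\Lambda\cdot D_{OPT}(W))$ in time $O(|W|^2|T|)$.*

In a *random partition* $P_1,\dots,P_p$, each node picks its part uniformly and independently, as in Section IV-D of [1].

**Definition 1** (Gateway)**.** *Given a partition of $V$ and an overlay, a* gateway *is a node that has a neighbor in another part.*

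For example, every gateway of DCBR-M is a bulk node or a representative.

Throughout, $\Delta\ge3$ and $p\ge2$ are fixed integers. Hidden constants may depend on them, except in running times. We put

$$q=1-1/p,\qquad m=(\Delta-1)q=(\Delta-1)^\beta\ge1.$$

## IV. Divide-and-Conquer with Shared Nodes

In this section, $G$ is a TCO on $V$ of maximum degree at most $\Delta$. It is used only in the analysis. Fix a set $B\subseteq V$ and let $W=B\cup P_1$. Nodes in $W$ are *present* and the others are *absent*. Any $j$ distinct nodes are all absent with probability at most $q^j$.

### A. Bypassing Absent Nodes

For each topic $t$ with at least two subscribers, fix a spanning tree of $G[V_t]$. The *tour* of $t$ is a closed walk that traverses each edge of this tree twice. A node occurs at most $\Delta$ times in it. A *segment* is a stretch of at most one full round of a tour, read in either direction.

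Cut the tour at every occurrence of a present node. A resulting piece with two distinct ends is a *hop* of $t$. Its *size* is the number of distinct absent nodes in it. A graph on $W$ is a TCO provided that, for every $t$, the ends of each hop of $t$ are connected through subscribers of $t$.

Many topics can share the same absent nodes, so their hops are strongly correlated. The next lemma nevertheless bounds the number of distinct ends.

**Lemma 2** (Hop bound)**.** *Fix $v\in V$, $K\subseteq T$ and an integer $0\le h\le1+\log_2|T|$. Consider the hops with an end at $v$ that have size at most $h$ or belong to a topic in $K$. With probability at least $1-3e^{-3\Lambda}$, they have*

$$O\big(\Lambda^3(m^h+|K|q^h)\big)$$

*distinct other ends.*

*Proof:* Let $\ell=\lceil4p\Lambda\rceil\ge h$. The tours have at most $2n|T|$ positions in total. Hence some hop has size greater than $\ell$ with probability at most $2n|T|q^\ell\le2e^{-3\Lambda}$.

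Consider walks in $G$ that never return to their first node. For such a walk $Q$, let $|Q|$ be the number of its other distinct nodes, and call $Q$ *open* if all of these are absent. Let $\mathcal F$ consist of the following walks of this kind:

- the simple paths with $|Q|\le h$, including single nodes;
- the segments of topics in $K$ with $h<|Q|\le\ell$.

Any walk with $|Q|\le h$ can be shortened to a path in $\mathcal F$ with the same ends and no new nodes.

Let $Z$ be the number of nodes reached from $v$ by an open walk in $\mathcal F$. If no hop has size greater than $\ell$, each end counted in the lemma is a $G$-neighbor of such a node. There are then at most $\Delta Z$ ends.

A segment with $|Q|=j$ has at most $2j$ steps. It is determined by its topic, starting position, direction and number of steps. So for every node $x$,

$$\sum_{Q\in\mathcal F\text{ from }x}q^{|Q|}\;\le\;\sum_{j\le h}2m^j+\sum_{j>h}4\Delta|K|\,j\,q^j\;=:\;\mu=O\big(\Lambda(m^h+|K|q^h)\big).$$

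We now bound the $r$-th moment of $Z$. Let $y_1,\dots,y_r$ be nodes counted by $Z$, with repetitions allowed. Put $U_0=\{v\}$. For $i=1,\dots,r$, take an open walk in $\mathcal F$ from $v$ to $y_i$, and keep the part from its last visit to $U_{i-1}$ onward. After shortening if necessary, this is an open walk $Q_i\in\mathcal F$ that starts in $U_{i-1}$, otherwise avoids $U_{i-1}$, and ends at $y_i$. Let $U_i$ be $U_{i-1}$ together with the nodes of $Q_i$.

Thus $Z^r$ is at most the number of open sequences $(Q_1,\dots,Q_r)$ of this form. The sets of nodes that the $Q_i$ require to be absent are disjoint, so a given sequence is open with probability at most $\prod_iq^{|Q_i|}$. Given the earlier walks, $Q_i$ has at most $r\ell$ possible starting nodes. Therefore $\mathbb E[Z^r]\le(r\ell\mu)^r$.

Take $r=\lceil3\Lambda\rceil$. Markov's inequality gives $\Pr[Z>e\,r\ell\mu]\le e^{-3\Lambda}$. ■

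### B. Conquer Phase without Shared Nodes

**Theorem 1** (Degree of independent parts)**.** *If $D_{OPT}(V)\le\Delta$, then a random partition satisfies*

$$\mathbb E\big[\max_iD_{OPT}(P_i)\big]=O(|T|^\beta\Lambda^3).$$

*For every sufficiently large $|T|$, there is such an instance with $n=O(|T|)$ on which the expectation is $\Omega(|T|^\beta)$.*

*Proof:* For the upper bound, take $B=\emptyset$ and link the ends of every hop. Apply Lemma 2 to each node and each part, with $K=T$ and $h=\lceil\log_{\Delta-1}|T|\rceil$. Here $|T|q^h\le m^h\le m|T|^\beta$. By (2), the failure events contribute $O(1)$ to the expectation.

For the lower bound, take a complete $(\Delta-1)$-ary tree of depth $h=\lfloor\log_{\Delta-1}(|T|/3)\rfloor$. Give each leaf its own topic, whose subscribers are the nodes on the path from the root to that leaf. The tree is a TCO of degree at most $\Delta$.

Suppose a leaf is in the root's part and the $h-1$ nodes between them are not. Then the root must be linked to that leaf. The expected number of such leaves is $(\Delta-1)^hq^{h-1}/p=\Omega(|T|^\beta)$. ■

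Section V of [1] chooses a threshold on subscription size so that at most 20% of the nodes exceed it and become bulk nodes. To defeat this rule, double the number of nodes in the instance above, and let each new node subscribe to all the unused topics. A path connects the new nodes. They form half of $V$ and tie for the largest subscription, so the rule selects no bulk nodes. DCBR-M with this rule therefore has expected degree $\Omega(|T|^\beta)$.

### C. Selecting the Shared Nodes

We select nodes by how many *rare* topics they have, where rarity is measured in successively smaller populations. Let $\mathcal D$ be the set of powers of two in $[1,2\sqrt{|T|}]$, and let $\kappa=|\mathcal D|=O(\log|T|)$. For $D\in\mathcal D$, Algorithm 1 removes *layers* $S_1,S_2,\dots$ from $V$ and returns the remainder.

**Algorithm 1** Peeling the nodes into layers

```
peel(V, T, Int, D)
Output: a set R of at most |T|/κ nodes
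1: R ← V,  j ← 0
2: while |R| > |T|/κ do
3:     j ← j+1,  n_j ← |R|,  S ← R
4:     while some v ∈ S has more than 2|T|/D topics t
             with |S ∩ V_t| ≤ n_j/D do
5:         S ← S − {v}
6:     S_j ← S,  R ← R − S
7: return R
```

Topic $t$ is *common* in $S_j$ if $|S_j\cap V_t|>n_j/D$, and *rare* in $S_j$ otherwise.

**Lemma 3** (Layers)**.** *Every node of $S_j$ has at most $2|T|/D$ topics that are rare in $S_j$, and $|S_j|>n_j/2$. There are $O(\log n)$ layers, and Algorithm 1 runs in time $O(n|T|)$.*

*Proof:* The first claim is the exit condition of line 4. When a node is removed in line 5, charge one unit to each topic counted in line 4. Each charge to $t$ decreases $|S\cap V_t|$, which is already at most $n_j/D$. The total charge is thus at most $|T|n_j/D$. Each removal charges more than $2|T|/D$ units, so fewer than $n_j/2$ nodes are removed.

To implement an iteration, keep a counter for every topic and every node. Scan the subscribers of a topic in $R$ once, when its counter first meets the threshold. This takes time $O(n_j|T|)$, and $\sum_jn_j\le2n$. ■

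Algorithm 2 tries every $D\in\mathcal D$, which is why it does not need to know $\Delta$.

**Algorithm 2** Divide-and-Conquer with Shared nodes for MinMax

```
DCS-M(V, T, Int, p)
Output: a topic-connected overlay on V
1: B ← one subscriber of each topic that has a subscriber
2: for all D ∈ 𝒟 do
3:     B ← B ∪ peel(V, T, Int, D)
4: draw a random partition P_1, ..., P_p of V
5: for i = 1 to p do                      // in parallel
6:     E_i ← edges returned by GM-M on P_i ∪ B
7: return (V, E_1 ∪ ... ∪ E_p)
```

**Lemma 4** (Correctness and running time)**.** *DCS-M returns a TCO, and $|B|\le2|T|$. Computing $B$ takes time $O(n|T|\log|T|)$. Each call to GM-M takes expected time $O((n/p+|T|)^2|T|)$. The output has $O(|T|^2\Lambda)$ gateways.*

*Proof:* Every subscriber of $t$ is connected, within its own sub-overlay, to the subscriber of $t$ chosen in line 1. So the union is a TCO. Line 1 adds at most $|T|$ nodes, and each of the $\kappa$ executions of line 3 adds at most $|T|/\kappa$. The running times follow from Lemmas 1 and 3.

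Every gateway is in $B$ or adjacent to $B$. By Lemma 1 and (2), all degrees are $O(|T|\Lambda)$, which gives the last claim. ■

### D. Degree Bound for DCS-M

**Lemma 5** (Degree of a part with shared nodes)**.** *Suppose $D_{OPT}(V)\le\Delta$. Let $B$ be the set computed by DCS-M and let $W=B\cup P_1$. Then $\mathbb E[D_{OPT}(W)]=O(|T|^\gamma\Lambda^3)$.*

*Proof:* By (2), we may assume $|T|\ge C\Lambda^3$ for a large constant $C$. Let $D\in\mathcal D$ be the smallest power of two that is at least $|T|^\gamma$, and use the layers for this $D$. Every absent node lies in a layer, because the remainder is in $B$. Since $\kappa=O(|T|^{1/6})$, a large enough $C$ ensures that

$$n_j/D>|T|/(\kappa D)\ge\sqrt{|T|}/(2\kappa)\ge48p\Lambda.\tag{3}$$

Put $h=\lceil\log_{\Delta-1}(|T|/D)\rceil$. As $(1-\gamma)\beta=\gamma$, we have

$$(|T|/D)\,q^h\le m^h\le m\,(|T|/D)^\beta\le mD.\tag{4}$$

*a) Classifying hops.* A hop is *long* if its size exceeds $h$. Let $v$ be an end of a long hop of $t$. Let $u$ be the absent node next to $v$ in the hop, and let $S_j$ be the layer of $u$. The end $v$ is *rare* or *common* according as $t$ is rare or common in $S_j$.

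Let $K_v$ be the set of topics $t$ such that some $G$-neighbor of $v$ subscribes to $t$ and lies in a layer where $t$ is rare. This set does not depend on $W$, and it contains every topic for which $v$ is a rare end. By Lemma 3, $|K_v|\le2\Delta|T|/D$.

A long hop of $t$ with one rare end $v$ and one common end creates a *request* for $t$ at $v$. The request has *class* $(j,s)$, where $S_j$ is the layer that makes the other end common and $s$ is the power of two with

$$n_j/s<|S_j\cap V_t|\le2n_j/s.$$

Here $2\le s\le D$, so there are $O(\Lambda^2)$ classes.

Let $X_{j,s}$ be the number of requests of class $(j,s)$. The hop behind such a request is determined by $t$, the tour position of the absent node next to the common end, and a direction. That node is in $S_j\cap V_t$, and the first $h+1$ distinct nodes from that position must be absent. By (4),

$$\mathbb E[X_{j,s}]\le|T|\cdot\frac{2n_j}{s}\cdot2\Delta\cdot q^h=O(D^2n_j/s).\tag{5}$$

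*b) A good event.* If $t$ is common in $S_j$, call $C_{j,t}=W\cap S_j\cap V_t$ a *core* of $t$. Let $\mathcal E$ be the event that both of the following hold:

- $W$ contains at least a $1/(2p)$ fraction of each layer $S_j$, and of each set $S_j\cap V_t$ with $t$ common in $S_j$;
- the bound of Lemma 2 holds for every $v$, with $K=K_v$ and our $h$.

By (3) and the Chernoff bound, each set in the first item fails with probability at most $e^{-3\Lambda}$. Together with Lemma 2, this shows that $\mathcal E$ fails with probability $O(1/|T|)$. By (2), its failure contributes $O(1)$ to the expectation. Fix $W$ satisfying $\mathcal E$.

*c) The overlay.* Put $a=\lceil20p\Lambda\rceil$. A node *probes $S_j$ at rate $s$* by drawing $sa$ independent uniform nodes of $W\cap S_j$ and linking to them. Loops and repeated links are ignored. We build a graph on $W$ in four steps, with all draws independent.

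1. Every present node that is in $S_j$, or has a $G$-neighbor in $S_j$, probes $S_j$ at rate $D$.
2. The ends of a hop are linked if the hop is not long or if both ends are rare.
3. A node with more than $D$ requests of class $(j,s)$ probes $S_j$ at rate $s$. A node with at most $D$ requests of that class is instead *listed* for the topic of each of them.
4. For every topic $t$, draw a uniform *port* from each core of $t$. Join these ports and the nodes listed for $t$ by one path.

*d) Connectivity.* A core $C_{j,t}$ has more than $n_j/(2pD)$ nodes. Let $Y$ be a nonempty subset containing at most half of it. In step 1, each draw from $S_j$ by a node of $Y$ lands in $C_{j,t}\setminus Y$ with probability at least $1/(4pD)$. The probability that none does is at most $e^{-5\Lambda|Y|}$. Summing over all cores and all $Y$ shows that every core is connected, except with probability $O(e^{-3\Lambda})$.

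If $s\le D$ and $|S_j\cap V_t|>n_j/s$, a probe of $S_j$ at rate $s$ misses $C_{j,t}$ with probability at most $e^{-a/(2p)}\le e^{-10\Lambda}$. So no such miss occurs, except with probability $O(e^{-3\Lambda})$.

Assume both conclusions, and fix $t$. By step 4, the cores of $t$ and the nodes listed for $t$ all lie in one connected component of the subscribers of $t$. By step 1, every common end of a long hop of $t$ lies in this component. By step 3, so does every node with a request for $t$. Hence the ends of a long hop with at least one common end are connected. Step 2 handles all other hops, so the graph is a TCO.

*e) Degrees.* By $\mathcal E$ and (4), step 2 gives each node $O(D\Lambda^3)$ links. A node makes $O(D\Lambda)$ draws in step 1 and $O(D\Lambda^2)$ draws in step 3. It is listed for $O(D\Lambda^2)$ topics.

It remains to count how often a node of $W\cap S_j$ is drawn. The expected counts are as follows.

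- In step 1, at most $(\Delta+1)|S_j|$ nodes probe $S_j$. This gives at most $2p(\Delta+1)Da=O(D\Lambda)$.
- In step 3, at most $X_{j,s}/D$ nodes probe $S_j$ at rate $s$. Since $|W\cap S_j|\ge n_j/(4p)$, this gives at most $4pa\sum_s sX_{j,s}/(Dn_j)$.
- In step 4, the count is at most $|T|\cdot2pD/n_j\le2p\kappa D=O(D\Lambda)$.

The total count is a sum of independent indicators. By the Chernoff bound, it is at most twice its mean plus $O(\Lambda)$ for all nodes at once, except with probability $e^{-3\Lambda}$. So some outcome of the draws satisfies both this bound and the conclusions in d). On $\mathcal E$ we therefore have

$$D_{OPT}(W)\le O(D\Lambda^3)+O(\Lambda)\sum_{j,s}\frac{sX_{j,s}}{Dn_j}.$$

By (5), each of the $O(\Lambda^2)$ terms in the sum has expectation $O(D)$. Since $D<2|T|^\gamma$, the lemma follows. ■

**Theorem 2** (Degree bound for DCS-M)**.** *For fixed $\Delta\ge3$ and $p\ge2$, and every instance with $D_{OPT}(V)\le\Delta$, the overlay returned by DCS-M has expected maximum degree $O(|T|^\gamma\log^4(|V||T|))$.*

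*Proof:* By Lemma 1, the maximum degree is $O(\Lambda)\sum_iD_{OPT}(P_i\cup B)$. Apply Lemma 5 to each term. ■

## V. Lower Bounds

The tree in Theorem 1 has few troublesome nodes, so a good choice of gateways repairs it. We now construct instances in which a constant fraction of the nodes are troublesome.

### A. A Hard Workload

Let $|T|$ be sufficiently large and let $n\ge|T|^3$ be even. Let $h$ and $D$ be positive integers such that

$$\sigma D\le|T|,\qquad\text{where }\sigma=\Delta(\Delta-1)^{h-1}.\tag{6}$$

A node is *tree-like* if its ball of radius $h$ induces a tree. Fix a $\Delta$-regular graph $G$ on $V$ with two properties:

1. Apart from the top eigenvalue, all adjacency eigenvalues have absolute value at most $\lambda=2\sqrt{\Delta-0.9}<\Delta$.
2. At least 99% of the nodes are tree-like.

A random $\Delta$-regular graph has both properties with probability $1-o(1)$. The first follows from Friedman's theorem [13], which gives the bound $2\sqrt{\Delta-1}+\delta$ with probability $1-o(1)$ for every fixed $\delta>0$.

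For the second, note that a ball of radius $h$ has at most $3|T|$ nodes. Exposing it in the configuration model closes a cycle with probability $O(|T|^2/n)=o(1)$. That model yields a simple graph with probability bounded away from zero [15], so Markov's inequality gives the claim.

Given a partition of $V$, call $v$ *exposed* if it is tree-like and at least $D$ paths of length $h$ from $v$ contain no other node of $v$'s part.

**Lemma 6** (Hard instance)**.** *There is an interest function for which $G$ is a TCO and the following holds. For every partition of $V$ and every TCO on $V$, each exposed node that is not a gateway has degree $\Omega(D/\log n)$.*

*Proof:* By the eigenvalue bound, there is an integer $k=O(\log n)$ such that the lazy random walk of $k$ steps goes from any node to any node with probability at least $1/(2n)$; see [14]. Take $k\ge\max\{h,\ln n\}$ and put $L=2(k+1)$.

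A *bridge* from $x$ to $r$ is this walk, started at $x$ and conditioned to end at $r$. If $r$ is uniform, every event has at most twice the probability that it has under the unconditioned walk. The walk is doubly stochastic. So for every node $w$ and uniform $r$,

$$\sum_{x\in V}\Pr[w\text{ lies on the bridge from }x\text{ to }r]\le L.\tag{7}$$

Put $d=\lfloor D/(16L)\rfloor$. We show that the degree exceeds $d$, and hence exceeds $D/(16L)$. If $d=0$, it suffices to let every node subscribe to every topic. Assume $d\ge1$, and generate the topics independently as follows.

For topic $t$, choose a uniform root $r$. Independently make each node a *source* with probability $1/D$. Each source takes a uniform non-backtracking walk of length $h$, followed by a bridge to $r$. Let $V_t$ be the set of all nodes on these routes. All routes end at $r$, so $G$ is a TCO.

Fix a tree-like node $v$ and a set $N\subseteq V\setminus\{v\}$ with $|N|\le d$. Suppose that at least $D$ paths of length $h$ from $v$ avoid $N$, and fix exactly $D$ of them. Their endpoints are distinct. Call $t$ a *witness* for $(v,N)$ if $v\in V_t$, $|V_t|\ge2$ and $V_t\cap N=\emptyset$.

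With probability $(1/D)(D/\sigma)=1/\sigma$, node $v$ is a source for $t$ and takes one of the fixed paths. Condition on this event. The root is still uniform, and the path of $v$ is uniform among the $D$ fixed paths. By (7), the bridge of $v$ meets $N$ with probability at most $dL/D\le1/16$.

The routes of the other sources are independent of the conditioning. In a regular graph, a non-backtracking walk with a uniform start is uniform at every step. Together with (7), this shows that the expected number of other routes through a given node is at most $(h+L)/D$. So these routes meet $N$ with probability at most $d(h+L)/D\le1/8$.

Each topic is therefore a witness with probability at least $1/(2\sigma)$. By (6), the pair $(v,N)$ has no witness with probability at most $e^{-|T|/(2\sigma)}\le e^{-D/2}$. There are at most $n^{d+1}\le e^{2dL}\le e^{D/8}$ pairs. Hence some interest function provides a witness for every pair, and we fix it.

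Now take any partition and any TCO. Let $v$ be exposed and not a gateway, and let $N$ be its set of overlay neighbors. Then $N$ lies in $v$'s part, so at least $D$ paths of length $h$ from $v$ avoid $N$. If $|N|\le d$, then $v$ is isolated among the two or more subscribers of a witness topic. This contradicts topic-connectivity. ■

### B. Random Partitioning

The only case with $\gamma=0$ is $(\Delta,p)=(3,2)$, where Theorem 2 already gives polylogarithmic degree.

**Theorem 3** (Optimality of $\gamma$)**.** *Fix $\Delta\ge3$ and $p\ge2$ with $(\Delta,p)\ne(3,2)$. For all sufficiently large $|T|$ and all even $n\ge|T|^3$, there is an instance with $D_{OPT}(V)\le\Delta$ such that the following holds with probability $1-e^{-\Omega(|T|)}$ over the random partition. Every TCO with at most $n/3$ gateways has average degree, and hence maximum degree, $\Omega(|T|^\gamma/\log n)$.*

*Proof:* Put $D=\lceil m^h/10\rceil$, and take the largest $h$ that satisfies (6). Then $(\Delta-1)^{(1+\beta)h}=\Theta(|T|)$, so $D=\Theta(|T|^\gamma)$. Use the instance of Lemma 6.

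Let $v$ be tree-like. Ignore one of its $\Delta$ branches, and let $Z$ count the remaining paths of length $h$ from $v$ that contain no other node of $v$'s part. Then $Z$ is the size of generation $h$ in a branching process with $\mathrm{Bin}(\Delta-1,q)$ offspring. The offspring mean is $m>1$ and the variance is $m/p$. Hence $\mathbb E[Z]=m^h$ and

$$\mathrm{Var}[Z]=\frac{m^h(m^h-1)}{p(m-1)}\le m^{2h},$$

because $p(m-1)=(\Delta-1)(p-1)-p$ is a positive integer. The Paley–Zygmund inequality gives $\Pr[Z\ge D]\ge0.9^2/2=0.405$.

The expected number of exposed nodes is thus at least $0.99\cdot0.405\,n\ge0.4n$. Moving one node to another part changes this number by at most $3|T|$. By the bounded differences inequality, at least $0.35n$ nodes are exposed, except with probability $e^{-\Omega(n/|T|^2)}=e^{-\Omega(|T|)}$. At least $n/60$ of them are not gateways, and Lemma 6 applies to each. ■

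By Lemma 4, DCS-M uses $o(n)$ gateways on these instances. Theorems 2 and 3 therefore match up to a polylogarithmic factor.

### C. Node Clustering

Lemma 6 holds for all partitions simultaneously. We can therefore let the partition depend on the interests.

**Theorem 4** (Limit of clustering)**.** *Fix $\Delta\ge10^4$ and $p\ge2$, and put $\varepsilon=\Delta^{-1/4}$. For all sufficiently large $|T|$ and all even $n\ge|T|^3$, there is an instance with $D_{OPT}(V)\le\Delta$ such that the following holds. For every partition into parts of size at most $(1/p+\varepsilon)n$, every TCO with at most $0.9n$ gateways has average degree $\Omega(|T|^{\gamma-\varepsilon}/\log n)$.*

*Proof:* Put $m'=(q-3\varepsilon)\Delta-1>1$ and $\beta'=\log_{\Delta-1}m'\le\beta$. Since $q\ge1/2$ and $\varepsilon\le0.1$,

$$\ln(m/m')\le-\ln(1-6.002\,\varepsilon)\le9.2\,\varepsilon\le\varepsilon\ln(\Delta-1).$$

The middle inequality follows by convexity from its cases $\varepsilon=0$ and $\varepsilon=0.1$. Thus $\beta'\ge\beta-\varepsilon$, and so $\beta'/(1+\beta')\ge\gamma-\varepsilon$.

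Put $D=\lceil(m')^h\rceil$, and take the largest $h$ that satisfies (6). Then $D=\Theta(|T|^{\beta'/(1+\beta')})=\Omega(|T|^{\gamma-\varepsilon})$. Use the instance of Lemma 6.

Let $A$ be a part, and let $\deg_A(x)$ be the number of $G$-neighbors of $x$ in $A$. The eigenvalue bound gives

$$\sum_{x\in V}\big(\deg_A(x)-\Delta|A|/n\big)^2\le\lambda^2|A|\le4\Delta|A|.$$

Hence the set $Y=\{x:\deg_A(x)>(1/p+2\varepsilon)\Delta\}$ has at most $4|A|/\sqrt\Delta$ nodes.

Starting from $Y$, repeatedly add a node that has more than $\varepsilon\Delta$ neighbors in the current set. Let $Y^*$ be the final set. Suppose $Y$ is nonempty and the set reaches size $2|Y|$. At that moment it induces average degree greater than $\varepsilon\Delta\ge10\sqrt\Delta$. But the expander mixing lemma [14] bounds this average degree by $2|Y|\Delta/n+\lambda\le10\sqrt\Delta$, a contradiction. So $|Y^*|\le2|Y|\le0.08|A|$.

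Every node outside $Y^*$ has at least $(q-3\varepsilon)\Delta$ neighbors outside $A\cup Y^*$. Each $v\in A\setminus Y^*$ therefore starts at least $(m')^h$ non-backtracking walks of length $h$ that stay outside $A$ after leaving $v$. If $v$ is tree-like, these walks are paths and $v$ is exposed.

Summing over the parts shows that at least $0.91n$ nodes are exposed. At least $n/100$ of them are not gateways, and Lemma 6 completes the proof. ■

## VI. Conclusions

For workloads of bounded optimal degree and a fixed number of random parts, we have determined the worst-case degree of divide-and-conquer up to polylogarithmic factors. Independent parts cost $|T|^\beta$. Sharing at most $2|T|$ nodes, chosen by their rare topics, brings this down to $|T|^{\beta/(1+\beta)}$. In large systems, allowing a third of all nodes to act as gateways does not improve the exponent further.

These are asymptotic worst-case results. They are consistent with the good performance reported in [1] on typical workloads, and we have not evaluated DCS-M experimentally. The exact exponent for the best clustering remains open. For small $\Delta$ it may be well below $\gamma$, since graphs of degree at most five can be split into two classes with components of bounded size [17].
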